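# Global normal forms for min-max problems with a Polyak–Łojasiewicz Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Hamiltonian methods solve a min-max problem by minimizing the squared gradient norm of its objective. They converge linearly when this Hamiltonian satisfies the Polyak–Łojasiewicz (PL) condition. In this paper, we ask whether such an objective, if its stationary point is unique, is a quadratic saddle in other coordinates. For PL minimization, the answer is known to be yes. We first determine exactly which of these objectives have a PL Hamiltonian in some complete metric. We then show that the answer is yes up to dimension three and no from dimension four on. From dimension five on, our counterexamples are Euclidean, have a global saddle point, and are not convex-concave in any coordinates. Nevertheless, adding one bilinear term in two new scalar variables always makes the objective globally quadratic. On Hadamard manifolds, no new variables are needed if the Hessian is uniformly invertible with at least four eigenvalues of each sign.

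## 1. Introduction

In this paper, we study the global shape of the objective in
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y),\tag{1.1}$$
where $f$ is smooth on the complete Riemannian manifold $\mathcal M=\mathcal M_x\times\mathcal M_y$. Extending the Euclidean methods of [1, 3], Han, Mishra, Jawanpuria, Kumar and Gao [6] solve (1.1) by descent on the Riemannian Hamiltonian $\mathcal H=\frac12\|\operatorname{grad}f\|^2$. Their linear rates rest on the PL condition
$$\tfrac12\|\operatorname{grad}\mathcal H\|^2\ge\delta\,\mathcal H\qquad\text{for some }\delta>0.\tag{1.2}$$
They verify (1.2) for three problem classes. They also point out that the metric can be chosen freely, even for a Euclidean problem.

The simplest objective satisfying (1.2) is
$$Q(u,v)=\tfrac12\big(\|u\|^2-\|v\|^2\big),\qquad (u,v)\in\mathbb R^l\times\mathbb R^k .$$
We call $f$ *globally quadratic* if $f\circ\psi-Q$ is constant for some diffeomorphism $\psi:\mathbb R^l\times\mathbb R^k\to\mathcal M$. Such an $f$ satisfies (1.2) in the flat metric carried by $\psi$. It is natural to ask for the converse: **is every objective with a PL Hamiltonian and a unique stationary point globally quadratic?** If so, Hamiltonian methods would be solving strongly convex-concave problems in disguise. The corresponding statement for minimization is a theorem of Boumal, Criscitiello and Rebjock [4].

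### Contributions

For objectives with a unique stationary point of saddle type, we prove the following.

1. Condition (1.2) holds in some complete metric if and only if $\mathcal M\cong\mathbb R^n$, the stationary point is nondegenerate, and a Palais–Smale condition holds (Theorem 3.2).
2. Condition (1.2) forces $f$ to be globally quadratic if and only if $n\le3$. For $n\ge5$, there are counterexamples for the Euclidean metric and every split of the variables between the players. They are not convex-concave in any coordinates (Proposition 4.2, Theorems 5.1 and 5.2).
3. On a Hadamard manifold, a uniformly invertible Hessian with at least four eigenvalues of each sign makes $f$ globally quadratic (Corollary 4.5).
4. Under (1.2), the function $f(p)+st$ on $\mathcal M\times\mathbb R^2$ is always globally quadratic (Theorem 6.1).

### Organization

Section 2 collects tools and related work. Section 3 proves the characterization, and Section 4 gives the globally quadratic problem classes. Section 5 constructs the counterexamples, with two lemmas deferred to Appendix A. Section 6 treats the added bilinear term, and Section 7 concludes.

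## 2. Preliminaries

### 2.1. Riemannian geometry and differential topology

**Notations.** All objects are $C^\infty$, and $\cong$ means diffeomorphic. The manifold $\mathcal M$ is connected and has dimension $n$. It need not be a product unless we say so. The prefix "g-" stands for "geodesic".

A Hadamard manifold is complete, simply connected and nonpositively curved. Its squared distance functions are smooth, proper and g-strongly convex. A noncompact manifold is *simply connected at infinity* if it has arbitrarily small neighborhoods of infinity that are connected and simply connected.

**Known results.** We use the following.

- **(T1)** [4, Lemma 2.1, Theorems 1.1 and 1.2]. Let $h$ be smooth on a complete $\mathcal M$, with $\frac12\|\operatorname{grad}h\|^2\ge\delta(h-\inf h)$. Its set $S$ of minimizers is nonempty and connected, and $h-\inf h\ge\frac\delta2d(\cdot,S)^2$. If $S$ is a point, then $\mathcal M\cong\mathbb R^n$.
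- **(T2)** [10]. Every embedding of a closed $n$-ball in $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$.
- **(T3)** (McMillan, Stallings, Luft, Perelman; see [4, Theorem 1.3]). If $Y$ is a contractible manifold without boundary, then $Y\times\mathbb R$ is diffeomorphic to a Euclidean space.
- **(T4)** (Open collar theorem [11]). Let $W$ have compact boundary and dimension at least $5$. Suppose that $W$ is simply connected and simply connected at infinity, and that $\partial W\to W$ is a homotopy equivalence. Then $W\cong\partial W\times[0,\infty)$.
- **(T5)** (Cancellation [8, Theorem 5.4]). Suppose a Morse function on a compact cobordism has just two critical points, of consecutive indices, joined by a single transverse trajectory of a gradient-like field. Then the cobordism is a product. Moreover, the field can be changed in any neighborhood of the closure of that trajectory so that all trajectories run from bottom to top.
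- **(T6)** For each $n\ge5$, there is a compact contractible $(n-1)$-manifold $P$ such that $\pi_1(\partial P)\ne1$ and $P\times[0,1]$, with corners rounded, is an $n$-ball. For $n=5$, see [7]. For $n\ge6$, take the manifolds of [9] and apply the h-cobordism theorem [8, §9]. As $\partial P$ is a homology sphere, $\pi_1(\partial P)$ is nonabelian.

### 2.2. Related work

**For minimization.** A smooth PL function with a unique minimizer is a positive definite quadratic in suitable global coordinates [4, Theorem 1.1]. Sontag [12] extends this to weaker forms of gradient dominance, and [5] is an earlier result for Lyapunov functions. Exotic contractible manifolds occur in [4] as sets of minimizers, and an added variable removes them there. This use of contractible manifolds and of added variables is a precedent for ours. In our examples, however, the solution is a single nondegenerate point. Applying [4] to $\mathcal H$ straightens $\mathcal H$, but it gives no normal form for $f$.

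**For saddle points.** The works [1, 6] obtain (1.2) by bounding the Hessian eigenvalues away from zero. Su, Zhang and Zhao [13] study this spectral condition on $\mathbb R^n$, with an upper bound as well. They show that the gradient is a global bi-Lipschitz map, give a linearly convergent first-order method, and exhibit objectives with no fixed linear convex-concave splitting. Corollary 4.5 shows that a nonlinear splitting exists for every smooth such objective with at least four eigenvalues of each sign.

## 3. Objectives that admit a PL Hamiltonian

**Assumption 1.** The function $f$ has exactly one stationary point $p^*$, with $f(p^*)=0$, and $\operatorname{Hess}f(p^*)$ has eigenvalues of both signs.

**Definition 3.1.** A function satisfying Assumption 1 is a *Palais–Smale (PS) saddle of type $(l,k)$* if:

- (S1) $\operatorname{Hess}f(p^*)$ has $l$ positive and $k$ negative eigenvalues, with $l+k=n$;
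- (S2) in some complete metric, $\|\operatorname{grad}f\|$ is bounded away from zero outside a compact set;
- (S3) $\mathcal M\cong\mathbb R^n$.

**Theorem 3.2.** *Under Assumption 1, the Hamiltonian of $f$ satisfies (1.2) for some complete metric if and only if $f$ is a PS saddle.*

### 3.1. Recovering the objective from its zero set

We use a noncompact version of the elementary cobordism in [8, §3]. Put $\tau=\|u\|\|v\|$ and $\Sigma_0=S^{l-1}\times S^{k-1}$. The coordinates $(u/\|u\|,v/\|v\|,\tau,Q)$ identify $\{\tau>0\}$ with $\Sigma_0\times(0,\infty)\times\mathbb R$. All but the last are constant on gradient lines of $Q$. For $p=(u,v)$,
$$\|p\|^2=2(\tau^2+Q^2)^{1/2}.\tag{3.1}$$

Let $W$ be an $(n-1)$-manifold with boundary $\Sigma_0$. Set
$$Z=(\Sigma_0\times(0,1])\cup W,\qquad U=\{\tau<1\}\subset\mathbb R^n .$$
Glue $U$ to $Z\times\mathbb R$ along $\Sigma_0\times(0,1)\times\mathbb R$ to obtain a manifold $\mathcal M_W$. Let $f_W$ equal $Q$ on $U$ and the last coordinate $\sigma$ on $Z\times\mathbb R$.

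Multiplying $f$ by a positive constant affects none of our statements. We may therefore assume that a given small Morse chart at $p^*$, in which $f=Q$, is the ball of radius $2$.

**Proposition 3.3.**

*(a) Under Assumption 1, (S1) and (S2), we have $(\mathcal M,f)\cong(\mathcal M_W,f_W)$. Here $Z=f^{-1}(0)\setminus\{p^*\}$, and $W$ is the part of $Z$ outside the ball $B=\{\|p\|^2<2\}$ of the Morse chart.*

*(b) Every $f_W$ satisfies (S1) and (S2).*

*(c) If $W\cong\partial W\times[0,\infty)$, then $f_W$ is globally quadratic.*

*Proof.* (a) Change the metric of (S2) on a compact set so that it is Euclidean near $\bar B$. The field $X=\operatorname{grad}f/\|\operatorname{grad}f\|^2$ satisfies $Xf=1$ and is bounded outside each neighborhood of $p^*$. By completeness, an orbit can stop in finite time only by converging to $p^*$.

There are thus two kinds of orbits. An orbit of the first kind is mapped by $f$ onto $\mathbb R$ and crosses $Z$ once. These orbits fill an open set identified with $Z\times\mathbb R$. An orbit of the second kind approaches $p^*$ along a ray in $\{\tau=0\}$ and is mapped onto $(0,\infty)$ or $(-\infty,0)$.

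By (3.1), $U$ consists of the origin and the gradient lines of $Q$ that meet $B$. Each such line meets $B$ in an interval. Extend the chart from $B$ to $U$ along these lines, preserving function values. The extension is a local diffeomorphism. It is injective, since different lines have different points on $Z$ or different germs at $p^*$. Together, the two identifications give $\mathcal M_W\cong\mathcal M$.

(b) Condition (S1) is clear. Let $G_Z$ be a complete metric on $Z$, and let $\lambda(\tau)\in[0,1]$ equal $1$ near $0$ and vanish for $\tau\ge\frac12$. Take $\lambda$ times the Euclidean metric plus $(1-\lambda)(G_Z+d\sigma^2)$.

In the Euclidean metric, $\partial_\sigma$ is orthogonal to the level sets and has length $1/\|p\|$. Hence $\partial_\sigma$ is bounded away from the origin in the new metric, which gives the gradient bound. By (3.1), the new metric dominates $d\sigma^2/(2+2|\sigma|)$. It is a product on $W\times\mathbb R$. A curve of finite length therefore stays in a compact set, so the metric is complete.

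(c) By uniqueness of collars, the identity of $\Sigma_0\times(0,1]$ extends to $Z\cong\Sigma_0\times(0,\infty)$. The gluing then returns $(\mathbb R^n,Q)$. ∎

### 3.2. Construction of the metric

*Proof of Theorem 3.2.* Suppose (1.2) holds. Applying (T1) to $\mathcal H$ gives (S3) and
$$\|\operatorname{grad}f(p)\|\ge\sqrt\delta\,d(p,p^*).$$
This implies (S2), and letting $p\to p^*$ gives (S1).

Conversely, let $f$ be a PS saddle. Keep the metric and the field $X$ from the proof of Proposition 3.3(a). By (T2), we may identify $\mathcal M$ with $\mathbb R^n$ so that the Morse chart is the identity near $0$. Put $\rho=\frac12\|p\|^2$.

Choose a smooth $E\ge0$ that vanishes on $U$ and is given on $W\times\mathbb R$ by a proper function on $W$. Then $XE=0$, and the map $(E,f)$ is proper. Let $\Gamma$ be the quadratic form $dE^2$ plus the squared length of the component tangent to the level sets of $f$. Its kernel is spanned by $X$.

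Let $\chi$ and $\phi$ have positive derivatives and equal the identity near $0$. Define
$$G=\frac{\chi'(f)^2}{2\phi(\rho)}\,df^2+\Gamma .$$
This is the Euclidean metric near $0$, so it is a smooth metric on $\mathcal M$. The Hamiltonian of $\chi\circ f$ in this metric is $\mathcal H=\phi(\rho)$, and
$$\|\operatorname{grad}\mathcal H\|_G^2=\phi'(\rho)^2\Big(\frac{2\phi(\rho)}{\chi'(f)^2}(X\rho)^2+\|d\rho\|_\Gamma^2\Big).\tag{3.2}$$
In the last term, $d\rho$ is restricted to $\ker df$. We must choose $\chi$ and $\phi$ so that (1.2) holds and $G$ is complete.

The function $\nu=(X\rho)^2+\|d\rho\|_\Gamma^2$ is positive away from $0$. Fix a smooth $\beta\ge0$, vanishing near $0$, with $\beta(\rho)^2\nu\ge1$ on $\{\rho\ge1\}$. Starting from $s_0=0$ and $c_1=2$, choose in turn $s_j\ge s_{j-1}+1$ and $c_{j+1}\ge c_j+2$ such that
$$K_j:=\{E\le j,\ |f|\le c_j+1\}\subset\{\rho\le s_j\},\qquad \{\rho\le s_j+1\}\subset\{|f|\le c_{j+1}-1\}.$$

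Let $1\le A_1\le A_2\le\cdots$ be constants, to be fixed below. Take $\chi$ odd, with $\chi'$ nondecreasing on $[0,\infty)$ and equal to $A_j$ on $[c_j,c_{j+1}-1]$. Take $\alpha$ smooth and nondecreasing, equal to $A_1$ on $[0,s_1]$ and to $A_{j+1}$ on $[s_j+1,s_{j+1}]$. Then $\chi'(f)\le\alpha(\rho)$ everywhere. Define $\phi$ by
$$\phi'=1+\beta\,(\alpha+\phi),\qquad\phi(0)=0 .$$

We have $\phi'\ge\beta\max\{\chi'(f),\sqrt{2\phi}\}$. Thus (3.2) is at least $2\mathcal H$ on $\{\rho\ge1\}$. On $\{0<\rho\le1\}$, the ratio $\|\operatorname{grad}\mathcal H\|_G^2/\mathcal H$ is continuous, positive, and equal to $2$ near $0$. Hence (1.2) holds.

By Grönwall's inequality, $\phi\le C_jA_j$ on $[0,s_j]$, where $C_j$ depends only on $\beta$ and $s_j$. Choose $A_j\ge2C_j$. Then $G\ge df^2$ on $K_j\cap\{|f|\ge c_j\}$.

Along a curve of finite length, $E$ is bounded because $G\ge dE^2$. If $|f|$ were unbounded, the curve would cross $\{c_j\le|f|\le c_j+1\}$ inside $K_j$ for all large $j$. Each crossing has length at least $1$, which is impossible. So the curve stays in a compact set, and $G$ is complete.

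Finally, let $\Theta$ move each $p$ along its $X$-orbit to the level $\chi(f(p))$. This map is the identity near $f^{-1}(0)$, and it is a diffeomorphism with $f\circ\Theta=\chi\circ f$. The metric $\Theta_*G$ has the required properties. ∎

## 4. Problem classes that are globally quadratic

In this section, $f$ is a PS saddle of type $(l,k)$ and $N=f^{-1}(-1)$. By Theorem 3.2, this includes every objective satisfying Assumption 1 and (1.2). Proposition 3.3 gives
$$N=(D^l\times S^{k-1})\cup W,\tag{4.1}$$
where $D^l$ is a closed ball.

**Lemma 4.1.**

*(a) If $k=1$, then $N$ has two components, both contractible. If both are diffeomorphic to $\mathbb R^{n-1}$, then $f$ is globally quadratic.*

*(b) If $k\ge3$ and $l\ge2$, then $N$ is connected, simply connected and one-ended. If, in addition, $l\ge3$ and $N$ is simply connected at infinity, then $f$ is globally quadratic.*

*Proof.* The subspaces $L^+=\mathbb R^l\times0$ and $L^-=0\times\mathbb R^k$ of $U$ are properly embedded in $\mathcal M\cong\mathbb R^n$. The set $\mathcal M\setminus L^+$ deformation retracts onto $N$ along gradient lines.

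(a) The contractible hypersurface $L^+$ cuts $\mathcal M$ into two pieces. They are contractible by the van Kampen, Mayer–Vietoris and Whitehead theorems. Each component of $N$ contains one of the two balls in (4.1). If the components are Euclidean spaces, (T2) gives $W\cong\partial W\times[0,\infty)$, and Proposition 3.3(c) applies.

(b) Since $L^+$ has codimension $k\ge3$, general position shows that $N$ is connected and simply connected. The set $U$ is star-shaped, so excising $L^+\cup L^-$ gives
$$H_*(W,\partial W)=H_*(\mathcal M,U)=0.\tag{4.2}$$
As $\partial W$ is connected, so is $W$. By (4.2) and Lefschetz duality, $H_c^0(W;\mathbb Z_2)=H_c^1(W;\mathbb Z_2)=0$. Thus $W$ has exactly one end, and so does $N$.

If $l\ge3$, then $W\simeq\mathcal M\setminus(L^+\cup L^-)$ and $\partial W$ are both simply connected. By (4.2), $\partial W\to W$ is a homotopy equivalence. Moreover, $W$ and $N$ agree outside a compact set, and $\dim W\ge5$. Apply (T4) and Proposition 3.3(c). ∎

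**Proposition 4.2 (Low dimension).** *If $n\le3$, then $f$ is globally quadratic.*

*Proof.* Replacing $f$ by $-f$ if necessary, we have $k=1$. Contractible manifolds of dimension one or two are Euclidean spaces, so Lemma 4.1(a) applies. ∎

**Proposition 4.3 (Convex-concave objectives).** *Let $\mathcal M=\mathcal M_x\times\mathcal M_y$. Suppose that $f$ is g-convex-concave and the factors are Hadamard, or that $f$ is g-strongly-convex-concave and the factors are complete. Then $f$ is globally quadratic.*

*Proof.* We have $f(x^*,y)\le0\le f(x,y^*)$. In the first case, put $\rho=d(x,x^*)^2+d(y,y^*)^2$. In the second, put $\rho=f(x,y^*)-f(x^*,y)$. In both cases, $\rho$ is a proper sum of g-strongly convex functions of $x$ and of $y$, with minimum $0$ at $p^*$.

We claim that $\rho|_Z$ has no critical point. Otherwise $d\rho=\lambda\,df$ at some $(x,y)\in Z$, with $\lambda\neq0$. By symmetry, assume $\lambda>0$.

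- If $y\ne y^*$, let $\omega$ be the final velocity of a geodesic from $y^*$ to $y$, parametrized on $[0,1]$. Then $d_y\rho[\omega]>0$, whereas concavity gives $d_yf[\omega]\le f(x,y)-f(x,y^*)\le0$.
- If $y=y^*$, then $x$ minimizes $f(\cdot,y^*)$. Hence $d_x\rho=0$ and $x=x^*$.

Both cases are contradictory, which proves the claim.

In a small enough Morse chart, $\rho$ has positive derivative along rays. A partition of unity now gives a field $\zeta$ on $Z$ that satisfies $\zeta\rho=1$ and is radial on $\Sigma_0\times(0,1]$. Since $\rho:Z\to(0,\infty)$ is proper, every orbit runs from $p^*$ to infinity and crosses $\partial W$ once. Thus $W\cong\partial W\times[0,\infty)$, and Proposition 3.3(c) applies. ∎

The next result needs no convexity. Its index count follows an idea of Andreotti and Frankel [2].

**Theorem 4.4 (Four directions of each sign).** *Let $\mathcal M$ be Hadamard. Suppose that at every point, $\operatorname{Hess}f$ has at least four nonnegative and at least four nonpositive eigenvalues. Then the PS saddle $f$ is globally quadratic.*

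*Proof.* By (S1), $k,l\ge4$. Perturb $d(\cdot,p^*)^2$ slightly in the strong $C^2$ topology to a function $\rho$ whose restriction to $N$ is Morse. It remains proper and bounded below, with positive definite Hessian.

At a critical point of $\rho|_N$ we have $d\rho=\lambda\,df$. The Hessian of $\rho|_N$ there is the restriction of
$$\operatorname{Hess}\rho-\lambda\operatorname{Hess}f$$
to $\ker df$. Whatever the sign of $\lambda$, the form $\lambda\operatorname{Hess}f$ is nonpositive on a four-dimensional subspace. This subspace meets $\ker df$ in dimension at least three. Hence every critical point of $-\rho|_N$ has index at least $3$.

For each regular value $s$, it follows that $N$ is obtained from $N\cap\{\rho\ge s\}$, up to homotopy, by attaching finitely many cells of dimension at least $3$. Such cells change neither $\pi_0$ nor $\pi_1$. By Lemma 4.1(b), the sets $N\cap\{\rho\ge s\}$ are therefore connected and simply connected. The second part of that lemma finishes the proof. ∎

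**Corollary 4.5 (Uniformly invertible Hessian).** *Let $f$ be any smooth function on a Hadamard manifold. Suppose that all Hessian eigenvalues have absolute value at least $\alpha>0$, with at least four of each sign. Then $f$ is globally quadratic.*

*Proof.* Since $\operatorname{grad}\mathcal H=\operatorname{Hess}f[\operatorname{grad}f]$, condition (1.2) holds with $\delta=\alpha^2$, as in [6]. The minimizers of $\mathcal H$ are then the stationary points of $f$. This set is discrete, and it is nonempty and connected by (T1). After subtracting a constant, Assumption 1 holds. Apply Theorems 3.2 and 4.4. ∎

**Remark 4.6.** The three problem classes of [6, Section 3.2] are all treated there through such an eigenvalue bound. A nondegenerate min-max saddle point has type $(\dim\mathcal M_x,\dim\mathcal M_y)$. Under the saddle point assumption of [6], the corollary thus covers these classes on Hadamard factors of dimension at least four. Examples are Euclidean spaces and positive definite matrices with the affine-invariant metric.

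## 5. Objectives that are not globally quadratic

### 5.1. Euclidean examples

**Theorem 5.1.** *Let $l,k\ge1$ and $n=l+k\ge5$. There is a smooth $f:\mathbb R^l\times\mathbb R^k\to\mathbb R$ with the following properties.*

1. *The Euclidean Hamiltonian satisfies (1.2), and $\nabla f$, $\nabla^2f$ and $\nabla\mathcal H$ are Lipschitz.*
2. *The origin is the only stationary point, and $f(0,v)<f(0,0)=0<f(u,0)$ for all $u,v\ne0$.*
3. *The function $f$ is not globally quadratic. No diffeomorphism makes it g-convex-concave on a product of Hadamard manifolds, or g-strongly-convex-concave on a product of complete manifolds.*

We start from a function $g$ whose zero set has the wrong topology at infinity. Its Hamiltonian may have spurious critical points. We confine them to a thin layer around the zero set, where the gradient norm can be prescribed almost freely, and remove them there.

*Proof.* Take $g$, $Z$, $V$ and $\pi$ from Lemma A.1. Fix $m$ large enough for Lemma A.2 and such that
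$$m>2\sup_{p\ne0}\frac{|g|\,\|\nabla^2g\|}{\|\nabla g\|^2}.\tag{5.1}$$
The supremum is finite because $g$ is homogeneous near $0$ and near infinity. Let $\chi$ be odd with $\chi'(\sigma)=(1+\sigma^2)^{m/2}$. Lemma A.2 gives a compactly supported $a$ on $Z\times\mathbb R$ such that
$$w(z,\sigma)=\|\nabla g(z)\|\,\big(\chi'(\sigma)+\partial_\sigma a(z,\sigma)\big)\tag{5.2}$$
is positive and has no critical point. Let $T\ge1$ bound $|\sigma|$ on $\operatorname{supp}a$.

Choose an annulus $A=\{R_0\le\|p\|\le R_1\}$ whose interior contains the projection of $\operatorname{supp}a$ to $Z$. Take it so wide that $g=Q$ for $\|p\|\le R_0$ and $g$ is homogeneous for $\|p\|\ge R_1$.

Write $p=e^t\theta$ with $\|\theta\|=1$. Let $\beta(t)$ vanish for $t\le\log R_1$ and equal $2$ for large $t$, with $0\le\beta'\le1/(m+1)$. For small $\varepsilon>0$, define
$$\eta=\varepsilon\exp\int_{-\infty}^t\beta,\qquad f=\eta\,\chi(g/\eta)+\varepsilon\,a(\pi,g/\varepsilon).$$
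The last term has compact support in $V\cap\operatorname{int}A$ and is extended by zero. We show that $r=\|\nabla f\|$ is positive and has no critical point away from $0$.

*Outside $A$.* In each of the two regions, $g=e^{2t}h(\theta)$, where $h$ and $\nabla h$ have no common zero. Put $\sigma=g/\eta$ and $\bar\chi(\sigma)=\chi(\sigma)/\sigma=\int_0^1\chi'(s\sigma)\,ds$. Differentiation gives
$$r^2=e^{2t}\big(h^2\Lambda^2+\|\nabla h\|^2\chi'(\sigma)^2\big),\qquad\Lambda=\beta\bar\chi(\sigma)+(2-\beta)\chi'(\sigma).$$
As $\partial_t\sigma=(2-\beta)\sigma$, both $\chi'(\sigma)$ and $\bar\chi(\sigma)$ are nondecreasing in $t$. Also $\chi'/(m+1)\le\bar\chi\le\chi'$. Hence
$$\partial_t\Lambda\ge-\beta'\chi'\ge-\Lambda/2,\qquad\text{and so}\qquad\partial_tr^2\ge r^2 .$$
Thus $\|\nabla\mathcal H\|\ge\mathcal H/\|p\|$. Since $\Lambda\ge2$ and $\chi'\ge1$, we also have $\mathcal H\ge c\|p\|^2$ for some $c>0$. Together these prove (1.2) outside $A$.

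*In $A$, where $|g|>T\varepsilon$.* Here $r=\chi'(g/\varepsilon)\|\nabla g\|>0$. The derivative of $\log r$ along $\nabla g/\|\nabla g\|^2$ is
$$\frac{mg}{\varepsilon^2+g^2}+\frac{\nabla^2g[\nabla g,\nabla g]}{\|\nabla g\|^4}.$$
The first term has absolute value at least $m/(2|g|)$. By (5.1), the sum is nonzero.

*In $A$, where $|g|\le T\varepsilon$.* For small $\varepsilon$, this region lies in the compact subset $A\cap\{|g|\le R_0^2/4\}$ of $V$. The coordinates $(z,\sigma)=(\pi,g/\varepsilon)$ therefore range in a fixed compact set. With $p=(\pi,g)^{-1}(z,\varepsilon\sigma)$,
$$\nabla f=(\chi'+\partial_\sigma a)\,\nabla g(p)+\varepsilon\,\mathrm D\pi(p)^*\nabla_za .$$
This expression is smooth in $(z,\sigma,\varepsilon)$, including at $\varepsilon=0$, where its norm is $w>0$. So $r\to w$ in $C^1$ in these coordinates. For small $\varepsilon$, the function $r$ is positive and has no critical point here.

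Compactness now gives (1.2) on $A$. For large $\|p\|$, the factor $\eta$ is a multiple of $\|p\|^2$, so $f$ and $\mathcal H$ are homogeneous of degree two. This gives the Lipschitz bounds and proves property 1. On the two coordinate subspaces, $f$ has the sign of $Q$, which proves property 2.

Outside a compact set, $f$ and $g$ have the same zero set. By Lemma A.1, this set has an end with nonabelian fundamental group. The ends of $Q^{-1}(0)$ have abelian fundamental groups, since their cross-sections are the components of $\Sigma_0$. Hence $f$ is not globally quadratic. It is a PS saddle by Theorem 3.2, and this property is invariant under diffeomorphisms. Proposition 4.3 gives the rest of property 3. ∎

### 5.2. A knotted example

**Theorem 5.2.** *There are a complete metric on $\mathbb R^4$ and a function satisfying Assumption 1 and (1.2) that is not globally quadratic.*

*Proof.* Take $l=k=2$. Let $Y=S^1\times D^2$ be a standard solid torus in $S^3$, and let $\gamma$ be its core with a small trefoil tied in. Then $\gamma$ meets some meridian disc transversally in one point.

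Let $C$ be $Y$ minus an open tube around $\gamma$, and put $W=C\cup(\partial Y\times[0,\infty))$. Identify the closed tube with $\{Q=1,\ \tau\le1\}\cong S^1\times D^2$. This identifies $\partial W$ with $\Sigma_0$.

The manifold $\mathcal M_W$ is obtained by adding an open collar to the compact set
$$\{|f_W|\le1\}\cap\big(U\cup(C\times\mathbb R)\big).$$
This set is the elementary cobordism of [8, §3], namely $Y\times[0,1]$ with a $2$-handle attached along $\gamma$. Now $Y\times[0,1]$ is a ball with one $1$-handle, and $\gamma$ crosses the belt sphere of that handle transversally once. The handles cancel by (T5), so $\mathcal M_W\cong\mathbb R^4$. Proposition 3.3(b) and Theorem 3.2 provide the metric.

The exterior of $\gamma$ in $S^3$ is $C$ with a solid torus attached along $\partial Y$. Hence $\pi_1(Z)=\pi_1(C)$ maps onto the trefoil group and is nonabelian. For $Q$, the corresponding group is $\mathbb Z^2$. ∎

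## 6. Adding one bilinear term

**Theorem 6.1.** *Let $f$ satisfy Assumption 1 and (1.2) on a complete manifold. Then $f(p)+st$ is globally quadratic on $\mathcal M\times\mathbb R^2$. Unless the type is $(2,2)$, one of the functions $f(p)\pm s^2/2$ is already globally quadratic on $\mathcal M\times\mathbb R$.*

*Proof.* By Theorem 3.2, $f$ is a PS saddle, say of type $(l,k)$. Using product metrics, $f_+=f+s^2/2$ and $f_-=f-s^2/2$ are PS saddles of types $(l+1,k)$ and $(l,k+1)$. Gradient lines identify all negative level sets of $f$ with $N=f^{-1}(-1)$. Hence
$$f_+^{-1}(-1)\cong N\times\mathbb R .$$

If $k=1$, then $f_+$ is globally quadratic by Lemma 4.1(a) and (T3).

Suppose $k\ge3$ and $l\ge2$. By Lemma 4.1(b), $N$ is simply connected and has arbitrarily large compact subsets $K$ with connected complement. The complement of $K\times[-T,T]$ in $N\times\mathbb R$ is the union of
$$\big(N\times(T,\infty)\big)\cup\big((N\setminus K)\times\mathbb R\big)$$
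and its mirror image. Each of these open sets is homotopy equivalent to $N$, and their intersection is connected. By van Kampen's theorem, $N\times\mathbb R$ is simply connected at infinity. Lemma 4.1(b), applied to $f_+$, shows that $f_+$ is globally quadratic.

By symmetry, $f_-$ is globally quadratic if $l=1$, or if $l\ge3$ and $k\ge2$. This covers every type except $(2,2)$. In that case $f_-$ has type $(2,3)$, so $(f_-)_+$ is globally quadratic.

Adding or subtracting a square in a new variable preserves global quadraticity. Thus $(f_-)_+$ is globally quadratic in all cases, and a linear change of the two new variables turns it into $f+st$. ∎

## 7. Concluding remarks

For a unique saddle point, the objectives that admit a PL Hamiltonian are exactly the PS saddles. From dimension four on, they form a strictly larger class than the disguised quadratic games, although one bilinear term removes the difference. The coordinate changes are not quantitative, so they imply no improved convergence rate.

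Three questions remain open. We do not know whether the metric in Theorem 5.2 can be flat, or whether Corollary 4.5 holds with fewer than four eigenvalues of one sign. We have also not treated a continuum of stationary points, which occurs in the log-determinant example of [6].

## Appendix A. Essential lemmas

Let $n=l+k\ge5$ and $V=\{u\ne0,\ v\ne0\}\subset\mathbb R^n$. Let $\xi=p\cdot\nabla$ be the radial field.

**Lemma A.1.** *There are a smooth $g:\mathbb R^n\to\mathbb R$, a smooth retraction $\pi$ of $V$ onto $Z=g^{-1}(0)\setminus\{0\}$, and a vector field $\zeta$ on $Z$ such that:*

1. *The only stationary point of $g$ is $0$. Moreover, $g=Q$ near $0$ and on $\mathbb R^n\setminus V$, and $g$ is homogeneous of degree two outside a ball.*
2. *The map $(\pi,g):V\to Z\times\mathbb R$ is a diffeomorphism. It carries $\xi$ to $\zeta+2\sigma\partial_\sigma$ outside a compact set, and $\pi(p)\to0$ as $p\to0$.*
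3. *One end of $g^{-1}(0)$ is a half-line times a closed manifold with nonabelian fundamental group.*

*Proof.* Take $P$ from (T6). Build a manifold $Z$ with a proper Morse function $\tau:Z\to(0,\infty)$ as follows.

- The set $\{\tau\le3\}$ is the disjoint union of $\Sigma_0\times(0,3]$ and $P$.
- On the first piece, $\tau$ is the last coordinate. On $P$, it is a Morse function with values in $[2,3]$ and regular top level $\partial P$.
- There is just one further critical point $q$, at level $4$. It has index $1$, and its handle joins the two pieces.

Then $\{\tau\ge5\}=\Sigma\times[5,\infty)$, where one component of $\Sigma$ has $\partial P$ as a connected summand. Since $\dim\Sigma\ge3$, its fundamental group has $\pi_1(\partial P)$ as a free factor. This will give property 3.

Choose a gradient-like field $\zeta$ for $\tau$ that equals $2\tau\partial_\tau$ on $\{\tau\le\frac32\}$ and on $\{\tau\ge5\}$. Let $W=\{\tau\ge1\}$ and $g=f_W$. On $\mathcal M_W$, consider
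$$\rho=(\tau^2+g^2)^{1/2},\qquad\xi_0=\zeta+2\sigma\partial_\sigma .$$
On $U$, these extend as $\frac12\|p\|^2$ and the radial field. The function $\rho$ is proper, and $\xi_0\rho>0$ away from its critical points. These are the origin and the points $(z,0)$ with $z$ critical for $\tau$. On $\{\rho\ge5\}$, we also have $\xi_0\rho\le C\rho$ for some constant $C$.

The set $\{\rho\le3\}$ has two components. One is a standard ball around the origin. The other, $\Delta$, is $P\times[0,1]$ with corners rounded, and is thus also a ball. Change $\rho$ on a compact subset of $\operatorname{int}\Delta$ so that its only critical point there is a nondegenerate minimum, of value $2$. Choose a gradient-like field on $\{1\le\rho\le5\}$ that differs from $\xi_0$ only inside $\Delta$ and near $(q,0)$.

This cobordism now has two critical points: the new minimum, and $(q,0)$, which has index $1$. The latter joins the two components of $\{\rho\le3\}$. So exactly one of its two descending trajectories ends at the new minimum. Transversality is automatic for these indices. The closure of this trajectory lies in $Z\times\mathbb R$, because $\{\tau=0\}$ is invariant.

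By (T5), we obtain a field $\xi'$ on $\mathcal M_W$ that equals $\xi_0$ outside a compact subset of $(Z\times\mathbb R)\cap\{1<\rho<5\}$. All its trajectories in the cobordism run from $\{\rho=1\}$ to $\{\rho=5\}$. Hence $\xi'$ is complete, and every orbit other than the origin crosses the sphere $\{\rho=1\}$ exactly once, transversally.

For $p$ on this sphere, send $e^tp\in\mathbb R^n$ to the time-$t$ image of $p$ under the flow of $\xi'$. This defines a diffeomorphism $\mathbb R^n\to\mathcal M_W$ carrying $\xi$ to $\xi'$. It is the identity near $0$ and on the two coordinate subspaces. Use it to transport $g$, $\zeta$ and the projection $\pi:Z\times\mathbb R\to Z$ to $\mathbb R^n$. Since $\xi_0g=2g$, the transported function is homogeneous of degree two outside a ball. The remaining properties hold by construction. ∎

**Lemma A.2.** *For every sufficiently large $m$, there is a smooth compactly supported $a$ on $Z\times\mathbb R$ such that the function (5.2), with $\chi'=(1+\sigma^2)^{m/2}$, is positive and has no critical point.*

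*Proof.* Identify $Z\times\mathbb R$ with $V$. Put $b=\|\nabla g\|$ on $Z$, and let $\ell=\log(b(z)\chi'(\sigma))$. Outside a compact subset of $Z$, we have $\zeta=\xi$, and homogeneity gives $\zeta\log b=1$. Outside a compact subset of $V$,
$$\xi\ell=\zeta\log b+\frac{2m\sigma^2}{1+\sigma^2}.$$
Take $m\ge2$ with $2m>-\inf\zeta\log b$. In polar coordinates $p=e^t\theta$, we then have $\partial_t\ell>0$ outside a compact set $K\subset V$. Also $\partial_t\ell\ge1$ at all points of $V$ near the origin.

Let $\kappa(\theta)\in[0,1]$ have compact support among the directions of $V$ and equal $1$ on the directions of $K$. Let $\alpha(t)\in[0,1]$ have compact support and equal $1$ on an interval containing the $t$-range of $K$. If this interval extends far enough to the left, then
$$c(\theta)=\frac{\int\alpha\,\partial_t\ell\,dt}{\int\alpha\,dt}>0\qquad\text{on }\operatorname{supp}\kappa .$$
Define
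$$\tilde\ell=\ell+\kappa\int_{-\infty}^t\alpha\,(c-\partial_t\ell)\,dt .$$
Then $\tilde\ell-\ell$ has compact support in $V$, and $\partial_t\tilde\ell=(1-\kappa\alpha)\partial_t\ell+\kappa\alpha c>0$. Hence $\exp\tilde\ell=b\,(\chi'+\varphi)$ is positive and has no critical point, and $\varphi$ has compact support.

It remains to make the $\sigma$-integral of $\varphi$ vanish. Let $I(z)=\int\varphi(z,\sigma)\,d\sigma$, and let $\omega$ be a bump function on $[0,1]$ with integral $1$. Replace $\varphi$ by $\varphi-I(z)\,\omega(\sigma-T')$, with $T'$ beyond the support of $\varphi$.

Both $\chi'$ and $\chi''$ tend to $+\infty$. For large $T'$, the function $b(\chi'+\varphi)$ and its $\sigma$-derivative are therefore positive on $Z\times[T',T'+1]$. The function is unchanged elsewhere. Now $a=\int_{-\infty}^\sigma\varphi$ has compact support and the required properties. ∎
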